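# Optimal Absorption of Prior Risk in Nonconvex Risk-Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the prior (outer) risk in two-step compositional risk-constrained learning can be moved into the posterior (inner) step, where nonlinearity does not harm Lagrangian duality. For every real-valued law-invariant coherent risk measure $\rho$ on integrable losses, the answer is one number $\Gamma(\rho)$: the largest risk of a mixture of nonnegative loss distributions, each of risk at most one. For every $\gamma>\Gamma(\rho)$, each risk constraint can be replaced by finitely many data-independent expectation constraints. The resulting program exhibits strong duality and inflates the risk levels by at most $\gamma$, whatever the losses and the number of constraints. For every $1\le\gamma<\Gamma(\rho)$, achieving the factor $\gamma$ by any method is NP-hard. Thus $\Gamma(\rho)$ is the exact polynomial-time approximation threshold of the problem. It equals $2-\alpha$ for the conditional value-at-risk (CVaR) at level $\alpha$, and we give formulas for the mean-upper-semideviation and for all spectral risk measures in the class. Over risk envelopes bounded by $L$, its largest value is $(1+o(1))\ln L/\ln\ln L$, whereas the ordinary Lagrangian loses the factor $L$.

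## I. Introduction

Requirements such as fairness, robustness and safety are often imposed on classifiers and regressors as explicit constraints. The resulting problems are usually nonconvex, and are usually approached through their Lagrangian duals. For expectation constraints this is well justified: if the features are nonatomic and the policy space is decomposable, A. A. Lyapunov's convexity theorem yields strong duality for nonconvex losses [1], [3].

Kalogerias and Pougkakiotis [1] proposed a risk-aware extension in which every loss is evaluated in two steps. A *posterior* risk mapping acts on the response given the features, and a *prior* risk measure then acts on the features. Their Theorem 3 asserts strong duality for this model, but it does not hold as stated. The revised version of their companion paper [2] gives a mean–CVaR counterexample to the underlying result. It recovers strong duality for a different model, in which a continuous feature coordinate is averaged out before the risk measure acts.

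One feature of [1] is unaffected by this correction: *the posterior mapping may be essentially arbitrary*, provided that the prior risk measures are expectations. This suggests the question studied here.

*How much of the prior risk can be absorbed into the posterior step, and can any efficient method do better than absorbing it?*

We answer both parts for every real-valued law-invariant coherent prior risk measure $\rho$ on integrable losses. First, absorption costs exactly a factor $\Gamma(\rho)$, which depends neither on the data nor on the number of constraints (Theorems 2 and 3). Second, no polynomial-time algorithm achieves a smaller factor unless $\mathrm P=\mathrm{NP}$ (Theorem 4). Third, we compute the factor (Theorems 5 and 6, Proposition 2). For example, with CVaR constraints on the worst one percent of each population, the ordinary Lagrangian can be wrong by a factor of $100$. Absorption loses at most $1.99$, and every smaller factor is NP-hard to achieve.

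The closest earlier results are qualitative. Deciding a conjunction of CVaR constraints exactly is NP-hard in Markov decision processes [4]. Among the risk measures considered here, only expectiles have acceptance sets closed under mixtures [5], [6]. To our knowledge, no approximation threshold was known for the model of [1] with a nonlinear prior risk such as the CVaR. Section IV gives a fuller comparison.

***Notation.*** We write $\mathbb N_m=\{0,\dots,m\}$, $[n]=\{1,\dots,n\}$ and $(\cdot)_+=\max\{\cdot,0\}$. The probability simplex of the appropriate dimension is $\Delta$, and $\delta_z$ is the unit mass at $z$. A law-invariant risk measure is defined on $\mathcal L_1[0,1]$ and is applied interchangeably to random variables and to their laws.

## II. Duality in Two-Step Risk-Constrained Learning

We use the model of [1]. For $i\in\mathbb N_m$, let $(\boldsymbol X_i,Y_i)$ be a random example with feature distribution $\mathcal D_{\boldsymbol X_i}$ on $\mathbb R^d$, and let $\ell_i\ge0$ be a loss. The posterior mappings $\widehat\rho_i(\cdot\,|\boldsymbol X_i)$ need only obey the substitution rule. We use this solely through the resulting identity

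$$
Z_i^{\boldsymbol f}\triangleq\widehat\rho_i\big(\ell_i(\boldsymbol f(\boldsymbol X_i),Y_i)\,\big|\,\boldsymbol X_i\big)=F_i(\boldsymbol f(\boldsymbol X_i),\boldsymbol X_i),
$$

where $F_i$ does not depend on the policy $\boldsymbol f$. Given levels $c_i>0$, the learning problem is

$$
\boxed{\begin{array}{rl}
\underset{\boldsymbol f\in\mathcal F}{\text{minimize}}&\rho_0(Z_0^{\boldsymbol f})\\
\text{subject to}&\rho_i(Z_i^{\boldsymbol f})\le c_i,\quad i\in[m].
\end{array}}\tag{RCL}
$$

Its optimal value is denoted by $\mathsf P^*(c_1,\dots,c_m)$. To treat the objective like the constraints, we give it a target level $c_0>0$. A policy *meets* $\boldsymbol c=(c_0,\dots,c_m)$ if $\rho_i(Z_i^{\boldsymbol f})\le c_i$ for all $i\in\mathbb N_m$.

> **Assumption 1.**
> 1. $\mathcal D_{\boldsymbol X_0}$ is nonatomic, and $\mathcal D_{\boldsymbol X_i}\ll\mathcal D_{\boldsymbol X_0}$ for all $i$.
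> 2. $\mathcal F$ is nonempty and decomposable: if $\boldsymbol f,\boldsymbol f'\in\mathcal F$ and $B$ is Borel, then $\boldsymbol f1_B+\boldsymbol f'1_{B^c}\in\mathcal F$.
> 3. Every $F_i(\boldsymbol f(\cdot),\cdot)$ is nonnegative and $\mathcal D_{\boldsymbol X_i}$-integrable.
> 4. Every $\rho_i$ is real-valued on $\mathcal L_1$, law-invariant and coherent (monotone, convex, positively homogeneous and translation equivariant).

**Remark 1.** Compared with [1], we require nonnegative posterior risks and law-invariant coherent prior risks. All posterior mappings listed in [1], including the nonconvex ones, are nonnegative on nonnegative losses.

Throughout, $\rho$ is a risk measure as in condition 4. We use the following standard facts [7, Ch. 6], [8]. The constant

$$
L=L(\rho)\triangleq\sup\{\rho(Z):Z\ge0,\ \mathbb EZ\le1\}
$$

is finite; it is the $\mathcal L_\infty$-bound of the risk envelope. Consequently,

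$$
|\rho(Z)-\rho(Z')|\le L\,\mathbb E|Z-Z'|.\tag{1}
$$

By Kusuoka's theorem, there is a set $\mathcal G$ of concave nondecreasing functions on $[0,1]$, with $g(0)=0$ and $g(1)=1$, such that for $Z\ge0$,

$$
\rho(Z)=\sup_{g\in\mathcal G}\rho_g(Z),\qquad\rho_g(Z)\triangleq\int_0^\infty g\big(\mathbb P(Z>z)\big)\,dz.\tag{2}
$$

The $\rho_g$ are called *spectral*. Concavity and evaluation at indicators give $t\le g(t)\le Lt$. Hence $\mathbb EZ\le\rho(Z)\le L\,\mathbb EZ$ for $Z\ge0$, and $L=\sup_{g\in\mathcal G}g'(0+)$. The choice $g(t)=\min\{1,t/\alpha\}$, with $\alpha\in(0,1]$, gives

$$
\mathrm{CVaR}_\alpha(Z)=\min_{t\ge0}\big\{t+\alpha^{-1}\mathbb E(Z-t)_+\big\},\tag{3}
$$

where the minimum is attained at a $(1-\alpha)$-quantile of $Z$ [9].

The next result is the risk-neutral strong duality argument of [1], [3], in the form we need.

> **Theorem 1.** Let $\mathcal F$ be nonempty and decomposable. For finitely many $k$, let $y_k(\boldsymbol f)=\int H_k(\boldsymbol f(\boldsymbol x),\boldsymbol x)\,d\mathcal D_k(\boldsymbol x)$, with nonnegative integrable integrands and nonatomic probability measures $\mathcal D_k$. Then $\boldsymbol y(\mathcal F)$ is convex, and
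> $$\inf_{\boldsymbol f}\max_k y_k(\boldsymbol f)=\max_{\boldsymbol\lambda\in\Delta}\inf_{\boldsymbol f}\langle\boldsymbol\lambda,\boldsymbol y(\boldsymbol f)\rangle.$$

*Proof.* A finite-dimensional nonatomic vector measure has convex range [10, Ch. IX]. Given $\boldsymbol f,\boldsymbol f'$ and $\theta\in[0,1]$, some set $B$ therefore carries the fraction $\theta$ of every integral $y_k(\boldsymbol f)$ and $y_k(\boldsymbol f')$. The policy $\boldsymbol f1_B+\boldsymbol f'1_{B^c}$ has image $\theta\boldsymbol y(\boldsymbol f)+(1-\theta)\boldsymbol y(\boldsymbol f')$.

Let $v$ be the left-hand side. Separating $\boldsymbol y(\mathcal F)$ from $\{\boldsymbol y:\max_k y_k<v\}$ gives $\boldsymbol\lambda\in\Delta$ with $\langle\boldsymbol\lambda,\boldsymbol y(\boldsymbol f)\rangle\ge v$ for all $\boldsymbol f$. The reverse inequality is immediate. ∎

Nonlinear prior risk behaves differently, as the following example in the spirit of [2] shows. Take uniform features, actions $z\in\{0,1\}$, losses $\ell_0=1-z$ and $\ell_1=z$, risk measures $\rho_0=\mathbb E$ and $\rho_1=\mathrm{CVaR}_\alpha$, and $c_1\in(0,1)$. Slater's condition holds, and $\mathsf P^*=1-\alpha c_1$. The dual function is $\min\{1,\lambda\}-\lambda c_1$, whose maximum is $1-c_1$.

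To measure the loss in general, let all $\rho_i=\rho$. The best common inflation of the levels and its ordinary Lagrangian bound are

$$
\mathsf I(\boldsymbol c)=\inf_{\boldsymbol f}\max_i\frac{\rho(Z_i^{\boldsymbol f})}{c_i},\qquad
\mathsf D(\boldsymbol c)=\sup_{\boldsymbol\lambda\in\Delta}\inf_{\boldsymbol f}\sum_i\lambda_i\frac{\rho(Z_i^{\boldsymbol f})}{c_i}.
$$

> **Proposition 1.** Under Assumption 1, $\mathsf I(\boldsymbol c)\le L\,\mathsf D(\boldsymbol c)$. No constant smaller than $L$ is valid for all instances.

*Proof.* The bound follows from $\mathbb E\le\rho\le L\,\mathbb E$ and Theorem 1. For sharpness, let $N=m+1$. Take uniform features, actions in $\mathbb N_m$, $F_i(z,\boldsymbol x)=1_{\{z=i\}}$ and $c_i=1$. Constant policies give $\mathsf D\le1/N$. Every policy uses some action with probability at least $1/N$, so $\mathsf I\ge g(1/N)$ for every $g\in\mathcal G$. Finally, $Ng(1/N)\to g'(0+)$ as $N\to\infty$. ∎

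## III. Optimal Absorption of Prior Risk

Call an integrable law $\nu$ on $\mathbb R_+$ *acceptable* if $\rho(\nu)\le1$. Let $\mathcal M$ be the set of finite mixtures of acceptable laws. The *mixture constant* of $\rho$ is

$$
\boxed{\ \Gamma(\rho)\triangleq\sup_{\nu\in\mathcal M}\rho(\nu).\ }
$$

Every law in $\mathcal M$ has mean at most one, so $1\le\Gamma(\rho)\le L$.

We first reduce (2) to finitely many CVaRs. A uniform net of $\mathcal G$ does not suffice, since the error must be multiplicative even for losses concentrated on arbitrarily rare events.

> **Lemma 1.** For every $b>1$, there is a finite set $\mathcal G_0$ such that each $\rho_g$, $g\in\mathcal G_0$, is a finite convex combination of CVaRs and, on nonnegative variables,
> $$\max_{g\in\mathcal G_0}\rho_g\le\rho\le b^3\max_{g\in\mathcal G_0}\rho_g.$$

*Proof.* For $g\in\mathcal G$, the sequence $a_g(j)=b^jg(b^{-j})$, $j\ge0$, is nondecreasing with values in $[1,L]$. Fix $n$ with $b^n>L$, and put

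$$
N_k(g)=\min\{j:a_g(j)\ge b^k\}\in\mathbb N\cup\{\infty\},\qquad k\in[n].
$$

Dickson's lemma [11] states that every subset of $\mathbb N^n$ has finitely many coordinatewise minimal elements. Apply it separately to each pattern of infinite entries. This gives a finite $\mathcal G_1\subseteq\mathcal G$ such that every $g\in\mathcal G$ admits $h\in\mathcal G_1$ with $N_k(h)\le N_k(g)$ for all $k$.

For such a pair, $b^k\le a_g(j)<b^{k+1}$ implies $a_h(j)\ge b^k$; the case $k=0$ is trivial. Thus $g(b^{-j})\le b\,h(b^{-j})$ for all $j$. For $b^{-j-1}<t\le b^{-j}$, monotonicity and concavity give

$$
g(t)\le g(b^{-j})\le b\,h(b^{-j})\le b^2h(t).
$$

For each $h\in\mathcal G_1$, choose $J$ with $b\,a_h(J)\ge h'(0+)$. Let $\widetilde h$ interpolate $h$ linearly at $0,b^{-J},\dots,b^{-1},1$. Then $\widetilde h$ is concave and $\widetilde h\le h\le b\widetilde h$. On $[0,b^{-J}]$ the last inequality follows from the choice of $J$. On the other intervals it follows from $h(t)\le\widetilde h(b^{-j})\le b\widetilde h(t)$.

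Decomposing $\widetilde h$ according to its changes of slope expresses it as a convex combination of functions $\min\{1,t/\alpha\}$. Take $\mathcal G_0=\{\widetilde h:h\in\mathcal G_1\}$. ∎

We can now identify the cost of absorption.

> **Theorem 2.** Let $\gamma>\Gamma(\rho)$. There is a finite family $\Psi$, depending only on $\rho$ and $\gamma$, of convex, nondecreasing, piecewise affine functions $\mathbb R_+\to\mathbb R_+$ with rational coefficients, such that for every integrable $Z\ge0$,
> $$\begin{aligned}\rho(Z)\le1\ &\Longrightarrow\ \mathbb E\psi(Z)<1\ \text{ for all }\psi\in\Psi,\\ \mathbb E\psi(Z)\le1\ \text{ for all }\psi\in\Psi\ &\Longrightarrow\ \rho(Z)\le\gamma.\end{aligned}\tag{4}$$
> If $\gamma<\Gamma(\rho)$, no family of nonnegative Borel functions, finite or infinite, satisfies (4), even with the strict inequality relaxed.

*Proof.* Write $\Gamma=\Gamma(\rho)$, choose $b>1$ with $b^3\Gamma<\gamma$, and take $\mathcal G_0$ from Lemma 1. Fix $g\in\mathcal G_0$, with $\rho_g=\sum_l\beta_l\mathrm{CVaR}_{\alpha_l}$. For $\boldsymbol t\in T=\prod_l[0,1/\alpha_l]$, define

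$$
\psi_{\boldsymbol t}(z)=\sum_l\beta_l\big(t_l+\alpha_l^{-1}(z-t_l)_+\big).
$$

By (3), $\rho_g(Z)\le\mathbb E\psi_{\boldsymbol t}(Z)$ for all $Z\ge0$ and all $\boldsymbol t\in T$. For $\nu\in\mathcal M$, Markov's inequality places the minimizing quantiles in $T$. Hence $\rho_g(\nu)=\min_{\boldsymbol t\in T}\int\psi_{\boldsymbol t}\,d\nu$.

This integral is continuous and convex in $\boldsymbol t$ on the compact convex set $T$, and affine in $\nu$ on the convex set $\mathcal M$. Under these conditions, Fan's minimax theorem [12] gives

$$
\min_{\boldsymbol t\in T}\sup_{\nu\in\mathcal M}\int\psi_{\boldsymbol t}\,d\nu=\sup_{\nu\in\mathcal M}\rho_g(\nu)\le\Gamma.
$$

Let $\boldsymbol t(g)$ attain the minimum, and set $\Psi=\{(b^3/\gamma)\psi_{\boldsymbol t(g)}:g\in\mathcal G_0\}$. Every acceptable $Z$ satisfies $\mathbb E\psi(Z)\le b^3\Gamma/\gamma<1$ for all $\psi\in\Psi$. By Lemma 1, every $Z\ge0$ satisfies $\rho(Z)\le\gamma\max_{\psi\in\Psi}\mathbb E\psi(Z)$. This proves (4).

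Each $\psi$ is a maximum of finitely many affine functions. Raise their slopes and intercepts to rational values, each by less than $\eta$. This increases $\psi(z)$ by at most $\eta(1+z)$, and so increases its integral against an acceptable law by at most $2\eta$. For small $\eta$, (4) is preserved.

For the last claim, an inequality $\int\psi\,d\nu\le1$ that holds for all acceptable laws also holds on $\mathcal M$. The second implication in (4) then forces $\Gamma\le\gamma$. ∎

Now choose $\gamma_i>\Gamma(\rho_i)$ and corresponding families $\Psi_i$. Each composition $\psi(\widehat\rho_i(\cdot\,|\boldsymbol X_i)/c_i)$ obeys the substitution rule, so it is again a posterior risk mapping in the sense of [1]. We obtain the *absorbed* program, in which all prior risks are expectations:

$$
\boxed{\begin{array}{rl}
\underset{\boldsymbol f\in\mathcal F,\ s\in\mathbb R}{\text{minimize}}&s\\
\text{subject to}&\mathbb E\psi(Z_i^{\boldsymbol f}/c_i)\le s,\quad i\in\mathbb N_m,\ \psi\in\Psi_i.
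\end{array}}\tag{ACL}
$$

> **Theorem 3.** Under Assumption 1, (ACL) exhibits strong duality. Its value is
> $$\mathsf V(\boldsymbol c)=\max_{\boldsymbol\lambda\in\Delta}\inf_{\boldsymbol f\in\mathcal F}\sum_{i,\psi}\lambda_{i,\psi}\,\mathbb E\psi(Z_i^{\boldsymbol f}/c_i).$$
> If $\mathsf V(\boldsymbol c)\ge1$, no policy meets $\boldsymbol c$. If $\mathsf V(\boldsymbol c)<1$, there are feasible pairs $(\boldsymbol f,s)$ with $s\le1$, and every such $\boldsymbol f$ meets $(\gamma_0c_0,\dots,\gamma_mc_m)$. In particular, $\mathsf A^*=\inf\{c_0>0:\mathsf V(\boldsymbol c)<1\}$ satisfies
> $$\gamma_0^{-1}\mathsf P^*(\gamma_1c_1,\dots,\gamma_mc_m)\le\mathsf A^*\le\mathsf P^*(c_1,\dots,c_m).$$

*Proof.* The functions $\psi$ have linear growth, so Theorem 1 applies and gives the formula. The two alternatives follow by applying (4) to each $Z_i^{\boldsymbol f}/c_i$. The second alternative gives the lower bound on $\mathsf A^*$. For every $c_0>\mathsf P^*(c_1,\dots,c_m)$, some policy meets $\boldsymbol c$, so the first alternative gives the upper bound. ∎

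Theorem 2 rules out better transformations of the posterior risk. It leaves open whether an algorithm that examines the whole instance could do better. To settle this, we need instances with a finite description.

Call an instance *tabular* if:

- the feature space is a finite union of disjoint unit intervals, called *cells*;
- $\mathcal F$ consists of all Borel maps into a finite action set $[K]$;
- the feature densities and the functions $F_i(a,\cdot)$ are constant on each cell, and these constants and the levels are rational.

We continue to impose Assumption 1. The laws of the $Z_i^{\boldsymbol f}$ then depend only on the fraction of each cell assigned to each action. Every choice of these fractions is realized by a step function.

> **Theorem 4.** Fix $\rho$, and consider tabular instances with all $\rho_i=\rho$.
> 1. For every $\gamma>\Gamma(\rho)$, a polynomial-time algorithm either correctly reports that no policy meets $\boldsymbol c$, or returns a policy that meets $\gamma\boldsymbol c$.
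> 2. For every $1\le\gamma<\Gamma(\rho)$, it is NP-hard to distinguish instances in which some policy meets $\boldsymbol c$ strictly from instances in which no policy meets $\gamma\boldsymbol c$.
>
> Part 2 holds with conditional expectations as posterior mappings, all $c_i=1$, and a single loss function on finite action and label sets. The loss and these sets depend only on $\rho$ and $\gamma$.

The proof uses *Label Cover*. An instance is a simple bipartite graph $(U,V,E)$ without isolated vertices, with a map $\sigma_{uv}:[K]\to[R]$ for each edge. Labelings $a:U\to[K]$ and $b:V\to[R]$ satisfy the edge $(u,v)$ if $\sigma_{uv}(a(u))=b(v)$. The PCP and parallel repetition theorems [13], [14] give the following. For every $\eta>0$, there are constants $K,R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

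*Proof of Theorem 4.* For part 1, the family $\Psi$ is fixed. Thus (ACL) is a rational linear program of polynomial size in the cell fractions. Solve it and apply Theorem 3. We prove part 2 in four steps.

*Step 1: a finite witness.* Choose acceptable laws $\nu_1,\dots,\nu_q$ and $\boldsymbol\theta\in\Delta$ such that $\nu=\sum_j\theta_j\nu_j$ has $\rho(\nu)>\gamma$. After scaling all losses down slightly, we also have $\rho(\nu_j)<1$ for every $j$.

Approximate the quantile functions in $\mathcal L_1$ by rational step functions on a common uniform grid. By (1), the strict inequalities persist. We may therefore assume that

$$
\nu_j=\frac1M\sum_{s=1}^M\delta_{z_{js}},\qquad z_{js}\in\mathbb Q_+.
$$

Put $\bar z=\max_{j,s}z_{js}$, and fix $\eta>0$ with

$$
L\bar zq\sqrt{M\eta}<\rho(\nu)-\gamma.\tag{5}
$$

*Step 2: the reduction.* Take a Label Cover instance for this $\eta$. The cells are indexed by $(u,s)\in U\times[M]$, and the actions are $[K]$. A label encodes a vector of $K$ costs from $\{0\}\cup\{z_{js}\}$, and $\ell(a,y)$ is the $a$-th entry of the vector encoded by $y$.

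Introduce one constraint for each $v\in V$ and each map $\chi:[R]\to[q]$. To generate its example, draw a uniform neighbor $u$ of $v$ and, independently, a uniform $s\in[M]$. The feature is uniform on the cell $(u,s)$, and the label encodes

$$
\big(z_{\chi(\sigma_{uv}(a)),\,s}\big)_{a\in[K]}.
$$

Within each constraint the label is a function of the feature, so the posterior risk equals the loss. The objective uses the uniform distribution on all cells and the zero cost vector. All levels equal one. Assumption 1 holds, and there are $|V|q^R$ constraints, so the reduction takes polynomial time.

*Step 3: completeness.* Suppose that $(a,b)$ satisfies every edge. Play $a(u)$ on each cell $(u,s)$. The loss in constraint $(v,\chi)$ then has law $\nu_{\chi(b(v))}$, whose risk is less than one.

*Step 4: soundness.* Suppose that every labeling satisfies at most an $\eta$ fraction of the edges. Fix any policy, and let $p_{us}$ be its distribution of actions on the cell $(u,s)$. Define distributions on $[R]$ by

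$$
P_{vs}(r)=\frac1{\deg v}\sum_{u\sim v}p_{us}\big(\sigma_{uv}^{-1}(r)\big).
$$

For fixed $s$, label each $u$ randomly according to $p_{us}$, and label each $v$ by a mode of $P_{vs}$. The expected fraction of satisfied edges is

$$
\sum_v\frac{\deg v}{|E|}\max_rP_{vs}(r)\le\eta.
$$

Summing over $s$, we find a vertex $v$ with $\sum_s\max_rP_{vs}(r)\le M\eta$.

For this $v$, draw the values $\chi(r)$ independently from $\boldsymbol\theta$, and put $\theta_{js}=P_{vs}(\chi^{-1}(j))$. Then $\mathbb E\theta_{js}=\theta_j$, and

$$
\mathbb E\sum_{j,s}(\theta_{js}-\theta_j)^2=\sum_j\theta_j(1-\theta_j)\sum_{s,r}P_{vs}(r)^2\le M\eta.
$$

Hence some $\chi$ satisfies $|\theta_{js}-\theta_j|\le\sqrt{M\eta}$ for all $j,s$.

The loss in constraint $(v,\chi)$ has law $M^{-1}\sum_{j,s}\theta_{js}\delta_{z_{js}}$. Its total variation distance from $\nu$ is at most $q\sqrt{M\eta}$, and both laws are supported on $[0,\bar z]$. They can therefore be coupled at $\mathcal L_1$-distance at most $\bar zq\sqrt{M\eta}$. By (1) and (5), the risk in this constraint exceeds $\gamma$. ∎

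**Remark 2.** In the reduction, the number of constraints and the derivatives $d\mathcal D_{\boldsymbol X_i}/d\mathcal D_{\boldsymbol X_0}$ grow with the instance, as the model of [1] permits. We claim no hardness when either is bounded, or for binary actions. Theorem 4 also leaves the endpoint $\gamma=\Gamma(\rho)$ open in general.

## IV. The Spectral Case and Explicit Thresholds

For spectral risk measures, a single explicit transformation attains the mixture constant.

> **Theorem 5.** Let $\rho=\rho_g$ be spectral, with $g'(0+)<\infty$. Then
> $$\Gamma(\rho_g)=\min_{\lambda>0}\left\{\lambda+\int_0^1\sup_{0<p\le1}\Big(\frac{g'(t)}{g(p)}-\frac\lambda p\Big)_+dt\right\}.\tag{6}$$
> Moreover, define
> $$\Phi(y)=\sup_{0<p\le1}\Big(\frac y{g(p)}-\frac1p\Big)_+,\qquad\varphi(z)=\sup_{y\ge0}\{yz-\Phi(y)\}.$$
> Then every integrable $Z\ge0$ satisfies
> $$\rho_g(Z)\le1\ \Longrightarrow\ \mathbb E\varphi(Z)\le1\ \Longrightarrow\ \rho_g(Z)\le\Gamma(\rho_g).$$

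*Proof.* Denote the expression in braces in (6) by $J(\lambda)$. The function $\varphi$ is convex and nondecreasing, with $\varphi(0)=0$ and $\varphi(1/g(p))\le1/p$. Also $\varphi(z)\le Lz$, because $\Phi(y)=\infty$ for $y>L$.

Let $S(z)=\mathbb P(Z>z)$, and let $Z^*$ be the nonincreasing rearrangement of $Z$ on $[0,1]$. Then

$$
Z^*(t)=\int_{\{S>0\}}\frac{1_{\{t<S(z)\}}}{g(S(z))}\;g(S(z))\,dz.
$$

If $\rho_g(Z)\le1$, the measure $g(S(z))\,dz$ has mass at most one. Jensen's inequality and $\varphi(0)=0$ give

$$
\mathbb E\varphi(Z)\le\int_{\{S>0\}}S(z)\,\varphi\Big(\frac1{g(S(z))}\Big)\,g(S(z))\,dz\le1.
$$

This inequality passes to all laws in $\mathcal M$. Next, whenever $\mathbb E\varphi(Z)\le1$, the definition of $\varphi$ gives

$$
\rho_g(Z)=\int_0^1g'(t)Z^*(t)\,dt\le\lambda\,\mathbb E\varphi(Z)+\lambda\int_0^1\Phi\big(g'(t)/\lambda\big)\,dt\le J(\lambda).
$$

Thus $\Gamma\le\inf_{\lambda>0}J(\lambda)$. Both claims follow once we find $\lambda>0$ with $J(\lambda)\le\Gamma$.

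For a Borel set $B\subseteq[0,1]$ and a simple function $p:B\to(0,1]$, put

$$
y_0=\int_B\frac{g'(t)}{g(p(t))}\,dt,\qquad y_1=\int_B\frac{dt}{p(t)}.
$$

Suppose that $y_1\le1$, and that $p$ takes the value $p_k$ on a set of measure $b_k$. The law of $Z=1_B/g(p)$ is a mixture of the acceptable laws $(1-p_k)\delta_0+p_k\delta_{1/g(p_k)}$, with weights $b_k/p_k$, and of $\delta_0$, with weight $1-y_1$. Since $g'$ is nonincreasing, the rearrangement inequality gives $y_0\le\rho_g(Z)\le\Gamma$.

The pairs $(B,p)$ form a decomposable class, so by Theorem 1 the points $(y_0,y_1)$ form a convex set. This set contains $(0,0)$, which satisfies $y_1\le1$ strictly. Separation therefore gives $\lambda\ge0$ such that $\lambda+y_0-\lambda y_1\le\Gamma$ on the whole set.

Let $p(t)$ maximize $g'(t)/g(p)-\lambda/p$ over the first $N$ rationals in $(0,1]$, and let $B$ be the set where this maximum is positive. Monotone convergence as $N\to\infty$ gives $J(\lambda)\le\Gamma$. Since $J(0)=\infty$, we have $\lambda>0$. ∎

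For the CVaR, $\Phi(y)=(y-1)_+$ when $y\le1/\alpha$, and $\Phi(y)=\infty$ otherwise. Hence $J(\lambda)$ is infinite for $\lambda<1$ and equals $\lambda+(1-\alpha\lambda)_+$ for $\lambda\ge1$. We obtain

$$
\boxed{\ \Gamma(\mathrm{CVaR}_\alpha)=2-\alpha,\qquad\varphi(z)=z+\frac{1-\alpha}{\alpha}(z-1)_+.\ }
$$

For rational $\alpha$, the linear constraints $\mathbb E\varphi(Z_i^{\boldsymbol f}/c_i)\le1$ therefore achieve the endpoint $2-\alpha$ itself in polynomial time.

Two familiar non-spectral families can also be evaluated exactly. For $\tau\in[1/2,1)$, the $\tau$-*expectile* of $Z$ is the solution $e$ of $\tau\mathbb E(Z-e)_+=(1-\tau)\mathbb E(e-Z)_+$.

> **Proposition 2.**
> 1. For $\rho(Z)=\mathbb EZ+\kappa\,\mathbb E(Z-\mathbb EZ)_+$ with $\kappa\in[0,1]$, we have $\Gamma(\rho)=1+\dfrac{\kappa^2}{4(1+\kappa)}$.
> 2. $\Gamma(\rho)=1$ if and only if $\rho$ is an expectile. Hence, unless $\mathrm P=\mathrm{NP}$, expectiles are exactly the prior risk measures for which every fixed factor $\gamma>1$ is achievable in polynomial time.

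*Proof.* For part 1, consider a mixture $\nu$ of acceptable variables $Z_j$ with weights $\theta_j$. Adding nonnegative constants to the $Z_j$ can only increase $\rho(\nu)$, so assume that $\rho(Z_j)=1$. Then $\mu_j=\mathbb EZ_j$ lies in $[a,1]$, where $a=1/(1+\kappa)$. With $\bar\mu=\sum_j\theta_j\mu_j$,

$$
\rho(\nu)=\sum_j\theta_j\big(\mu_j+\kappa\,\mathbb E(Z_j-\bar\mu)_+\big)\le1+\kappa\sum_j\theta_j(\mu_j-\bar\mu)_+.
$$

The last sum is half the mean absolute deviation of a variable in $[a,1]$, so it is at most $(1-a)/4$. This gives the upper bound. The equal mixture of the acceptable laws $\delta_1$ and $(1-p)\delta_0+p\delta_{a/p}$ attains it in the limit $p\downarrow0$.

For part 2, the acceptance condition of an expectile is linear in the law, so $\Gamma=1$. Conversely, $\Gamma=1$ and homogeneity imply that $\rho$ is quasi-convex under mixtures of laws on $[0,1]$. By [5, Prop. 5.1], a law-invariant coherent risk measure with this property is, on bounded variables, an expectile or the essential supremum. The latter is excluded by $L<\infty$, and (1) extends the identity to $\mathcal L_1$. The final statement follows from Theorem 4. ∎

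The constants computed so far are below two. In general they are unbounded, but they grow far more slowly than the factor $L$ in Proposition 1.

> **Theorem 6.** For every integer $n\ge1$, we have $\Gamma(\rho)\le n-1+L(\rho)^{1/n}$. Moreover, as $L\to\infty$,
> $$\sup\{\Gamma(\rho):L(\rho)\le L\}=(1+o(1))\frac{\ln L}{\ln\ln L}.$$

*Proof. Upper bound.* Put $r=L^{1/n}$ and fix $g\in\mathcal G$. Let $S_j$ be survival functions of acceptable laws, and set

$$
S=\sum_j\theta_jS_j,\qquad H=\sum_j\theta_j\,g\circ S_j.
$$

Then $\int_0^\infty H\le1$. Since $g\circ S_j$ is nonincreasing with integral at most one, $g(S_j(z))\le1/z$.

For $1\le k\le n-1$, concavity shows that $\{t:g(t)\ge r^kt\}$ is an interval $[0,t_k]$. Set $z_k=1/g(t_k)\in[1,\infty]$, $z_0=0$ and $z_n=\infty$.

Let $z_k<z<z_{k+1}$. If $k\ge1$, then $g(S_j(z))\le1/z<g(t_k)$, so $S_j(z)<t_k$. Therefore $H(z)\ge r^kS(z)$. This also holds for $k=0$, because $g(t)\ge t$.

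For $k=n-1$, it follows that $g(S(z))\le r^nS(z)\le rH(z)$. For $k\le n-2$, either $S(z)\le t_{k+1}$ or $g(S(z))<r^{k+1}S(z)$. In both cases,

$$
g(S(z))\le rH(z)+g(t_{k+1}).
$$

The last term has integral at most one over $(z_k,z_{k+1})$. Summing over $k$ gives $\int_0^\infty g\circ S\le r+n-1$, and taking suprema proves the first claim. The choice $n=\lceil\ln L/(\ln\ln L-2\ln\ln\ln L)\rceil$ gives $r\le\ln L/(\ln\ln L)^2$, which yields the asymptotic upper bound.

*Lower bound.* For $r\ge2$, $n\ge1$ and $0<\varepsilon<1/n$, let

$$
g(t)=C^{-1}\sum_{l=0}^nr^l\min\{t,\varepsilon^l\},\qquad C=\sum_{l=0}^n(r\varepsilon)^l.
$$

Then $L(\rho_g)\le r^{n+1}$. For $k\in[n]$, the law with mass $n\varepsilon^k$ at $z_k=1/g(n\varepsilon^k)$ and the remaining mass at zero is acceptable. The uniform mixture of these laws has survival function at least $\varepsilon^k$ below $z_k$. With $z_0=0$, we get

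$$
\Gamma(\rho_g)\ge\sum_{k=1}^n(z_k-z_{k-1})\,g(\varepsilon^k).
$$

Write $s_k=\sum_{l=0}^kr^l$. As $\varepsilon\downarrow0$, we have $z_{k-1}g(\varepsilon^k)\to0$ and

$$
z_k\,g(\varepsilon^k)\to\frac{s_k}{r^k+ns_{k-1}}\ge\frac1{1+n/(r-1)}.
$$

Take $r=\ln L$ and $n=\lfloor\ln L/\ln\ln L\rfloor-1$. Then $r^{n+1}\le L$ and $n/(r-1)\to0$, which proves the lower bound. ∎

We close by comparing these results with earlier work. The revised theory in [2] obtains exact duality by changing the model, and exhibits a gap for the original one. Theorem 3 keeps risk aversion over the entire feature vector and quantifies what duality can still certify. Relative to the exact NP-hardness for CVaR in [4], Theorem 4 gives matching upper and lower approximation bounds for every risk measure in our class, already for single-stage decisions. The characterization of $\Gamma=1$ is due to Feldman, Giesecke and Weber [5], extending Weber [6]; only its computational consequence is new here.

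Several of our tools have close antecedents. Fixing the threshold in (3) is a familiar way to obtain an expectation constraint (see [9] and [5, Sec. 2]), and such thresholds are guessed in minimum-norm optimization [15]. Factor-two approximations of top-$k$ sums by Orlicz-type functionals appear in [16], [17]. Theorem 5 is a sharp quantitative counterpart of Lorentz's comparison of Lorentz and Orlicz spaces [18]. The reduction in Theorem 4 follows the established pattern of combining Label Cover with partitions of the label set, as in [19], [20]. The new points are that one finite, data-independent family of thresholds attains $\Gamma(\rho)$ to any accuracy, and that every mixture witnessing $\Gamma(\rho)$ can be turned into a hard learning instance.

## V. Conclusion

We showed that a law-invariant coherent prior risk can be absorbed into the posterior step of a two-step learning problem at the cost of its mixture constant, after which strong duality holds for arbitrary nonconvex losses. The same constant is the polynomial-time approximation threshold, so absorption is optimal among all efficient methods unless $\mathrm P=\mathrm{NP}$. The constant equals one exactly for expectiles, equals $2-\alpha$ for the CVaR, and is at most $(1+o(1))\ln L/\ln\ln L$ for risk envelopes bounded by $L$. The corresponding thresholds for binary actions, and for prior risk measures that are not law-invariant, are not determined here.
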